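\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\boldf}{\mathbf{f}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{A Short Analysis of the $R^2$ Forecaster\\ via a Single Exponential Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regret bound of Cesa-Bianchi and Shamir for the Randomized Rounding ($R^2$) Forecaster was proved by solving a minimax game and then combining two concentration inequalities with a union bound over the rounds. In this paper, we derive it from a telescoping sum and a single one-round estimate, followed by Markov's inequality. The proof is self-contained and covers the whole range of parameters. It also gives a sharper bound, with no $\ln T$ factor and with the precision and confidence parameters in separate terms. As applications, we improve the resulting guarantees for transductive online learning and for online collaborative filtering.
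\end{abstract}

\section{Introduction}

In online learning, a forecaster predicts a sequence of outcomes one at a time. It is judged by its \emph{regret}, the amount by which its total loss exceeds that of the best expert in a given class. In the transductive version of the problem, the advice of every expert is known from the start, and only the outcomes are hidden. The forecaster can therefore simulate the rest of the game with random outcomes, a technique known as \emph{random playout}.

Cesa-Bianchi and Shamir~\cite{CS} used this technique, together with randomized rounding of loss subgradients, to build the \emph{$R^2$ Forecaster}. Their main theorem~\cite[Theorem~3]{CS} says that, for any convex Lipschitz loss, its regret is controlled with high probability by the Rademacher complexity of the class. Their proof first solves the binary game with absolute loss by backward induction, following~\cite{CFHHSW,Chung}. It then reduces to that game, at the price of two errors. The rounding error is bounded by Azuma's inequality. The sampling error of the playouts is not a martingale, because the playouts influence the rounding, and it is bounded by applying Hoeffding's inequality in each round and taking a union bound.

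In this work, we show that the sampling error needs no concentration inequality of its own. Regret grows at most linearly, so only exponential moments with a small parameter are relevant. In that range the exponential of the sampling error is bounded by a linear function, and all we need to know about the playouts is their variance. Both errors then fit into one estimate, inequality~\eqref{eq:step} below, and Markov's inequality finishes the proof. Nor do we solve a minimax game: the one fact we need about the playouts is a telescoping sum.

The ingredients are classical. The telescoping sum is the martingale representation of a function on the discrete cube. It underlies Cover's work on bit prediction~\cite{Cover} and the forecaster of~\cite{CFHHSW,Chung}; see~\cite{RS} for an exposition. The linearization of the loss and the identification of the two errors come from~\cite{CS}. Exponential moments are the standard tool behind the inequalities of Hoeffding and Azuma~\cite{Hoeffding,Azuma}, and the linear bound on the exponential is familiar from Chernoff bounds. High-probability regret bounds that bypass concentration inequalities were obtained for other algorithms in~\cite{LS}. Our contribution is the joint treatment of the two errors, and the shorter proof and better bound that result.

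The closest later work is by Rakhlin, Shamir and Sridharan~\cite[Section~8]{RSS}, who derive two variants of the $R^2$ Forecaster from their theory of relaxations. Related playout methods appear in~\cite{BDGR,HHSY}, and a non-constructive bound on the expected regret appears in~\cite{RXZ}. These results concern other forecasters, or the value of the game, and do not give the theorem of~\cite{CS}.

We note that the statement in~\cite{CS} must be read with two conventions. First, its pseudocode omits a factor of $1/2$ that is present in the derivation in its appendix, and we restore it. Second, the probability refers to an arbitrary outcome sequence fixed in advance. Neither convention weakens the theorem: Section~\ref{sec:appendix} shows that it is false if either one is dropped.

\section{Random Playouts}\label{sec:playout}

We begin with the setting, which is prediction with static experts (see~\cite{CL}). Fix a horizon $T$ and a nonempty class $\Fcal\subseteq[-b,b]^T$. In round $t$ the forecaster chooses $p_t\in[-b,b]$, observes an outcome $y_t$, and pays $\ell(p_t,y_t)$. Its regret on $\by=(y_1,\dots,y_T)$ after $\tau$ rounds is
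\[
\Reg_\tau=\sum_{t=1}^\tau\ell(p_t,y_t)-\inf_{\boldf\in\Fcal}\sum_{t=1}^\tau\ell(f_t,y_t).
\]
Let $Y_1,\dots,Y_T$ be independent uniform signs, and define
\[
\Phi(\bz)=\sup_{\boldf\in\Fcal}\sum_{t=1}^T z_tf_t,
\qquad
\Rcal_T(\Fcal)=\Exp\,\Phi(Y_1,\dots,Y_T)\ge0 .
\]
The second quantity is the Rademacher complexity of $\Fcal$. Given signs $z_1,\dots,z_{t-1}$, a \emph{playout} for round $t$ is a draw of the random variable
\begin{equation}\label{eq:playout}
\tfrac12\Bigl(\Phi(z_1,\dots,z_{t-1},+1,Y_{t+1},\dots,Y_T)-\Phi(z_1,\dots,z_{t-1},-1,Y_{t+1},\dots,Y_T)\Bigr).
\end{equation}
It lies in $[-b,b]$, since flipping one sign changes $\Phi$ by at most $2b$. We write $q_t=q_t(z_1,\dots,z_{t-1})$ for its mean.

\begin{lemma}\label{lem:telescope}
For every $\bz\in\{-1,+1\}^T$ and $\boldf\in\Fcal$, we have $\sum_{t=1}^T z_t(f_t-q_t)\le\Rcal_T(\Fcal)$.
\end{lemma}

\begin{proof}
Let $V_t=\Exp\,\Phi(z_1,\dots,z_t,Y_{t+1},\dots,Y_T)$. The two values of $V_t$ for $z_t=\pm1$ have average $V_{t-1}$ and half-difference $q_t$, so $V_t=V_{t-1}+z_tq_t$. Hence $\Rcal_T(\Fcal)+\sum_tz_tq_t=V_T=\Phi(\bz)\ge\sum_tz_tf_t$.
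\end{proof}

\section{The $R^2$ Forecaster}\label{sec:main}

Suppose that $\ell(\cdot,y)$ is convex and $\rho$-Lipschitz on $[-b,b]$ for every $y$, and let $\partial\ell(p,y)\in[-\rho,\rho]$ denote a subgradient at $p$. The forecaster predicts with an average of playouts, and obtains its next sign by rounding the negative subgradient at random. It is given as Algorithm~\ref{alg:r2}.\footnote{In~\cite{CS} the playouts are written as differences of empirical risk minima. The two descriptions agree, because $\inf_{\boldf\in\Fcal}\sum_t|f_t/b-z_t|=T-\Phi(\bz)/b$ for every sign vector $\bz$. In the notation of that paper, \eqref{eq:playout} equals $b\Delta/2$, and $(1+g_t)/2$ equals $r_t$.}

\begin{algorithm}[ht]
\caption{The $R^2$ Forecaster of~\cite{CS}}\label{alg:r2}
\begin{algorithmic}
\STATE \textbf{Input:} precision $\eta$, where $m=\eta T$ is a positive integer
\FOR{$t=1$ to $T$}
\STATE Draw $m$ fresh independent playouts~\eqref{eq:playout}, and predict their average $p_t$
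\STATE Observe $y_t$, and set $g_t:=-\partial\ell(p_t,y_t)/\rho\in[-1,1]$
\STATE Draw $z_t\in\{-1,+1\}$ with mean $g_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\ell$ be as above, and let $\Fcal\subseteq[-b,b]^T$ and $\delta\in(0,1)$. For every outcome sequence $\by$, with probability at least $1-\delta$, Algorithm~\ref{alg:r2} satisfies
\begin{equation}\label{eq:new}
\Reg_T\le\rho\,\Rcal_T(\Fcal)+2\rho b\left(\sqrt{\frac T\eta}+\sqrt{2T\ln\frac1\delta}\right).
\end{equation}
On the same event it satisfies the bound of~\cite[Theorem~3]{CS}, namely
\begin{equation}\label{eq:old}
\Reg_T\le\rho\,\Rcal_T(\Fcal)+\rho b\left(\sqrt{\frac1\eta}+2\right)\sqrt{2T\ln\frac{2T}\delta}.
\end{equation}
\end{theorem}

The proof uses the two-point case of Hoeffding's lemma: a random sign $z$ with mean $g$ satisfies
\begin{equation}\label{eq:sign}
\Exp\,e^{s(g-z)}\le e^{s^2/2}\qquad\text{for all real }s.
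\end{equation}
Indeed, $h(s)=\Exp\,e^{-sz}$ satisfies $h''=h$. So $sg+\ln h(s)$ has second derivative $1-(h'/h)^2\le1$, while its value and first derivative vanish at $0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By scaling, take $b=\rho=1$. Passing to the closure of $\Fcal$ changes neither $\Phi$ nor the regret, so we may fix a best expert $\boldf$ for $\by$. By convexity and $|g_t|\le1$,
\[
\ell(p_t,y_t)-\ell(f_t,y_t)\;\le\;g_t(f_t-p_t)\;\le\;z_t(f_t-q_t)+\underbrace{(g_t-z_t)(f_t-q_t)+|p_t-q_t|}_{X_t}.
\]
Summing and using Lemma~\ref{lem:telescope}, we get $\Reg_T\le\Rcal_T(\Fcal)+\sum_tX_t$.

Let $\lambda=\sqrt{\ln(1/\delta)/(2T)}$, so that the right side of~\eqref{eq:new} is $\Rcal_T(\Fcal)+2T/\sqrt m+4\lambda T$. Since $\Reg_T\le2T$ always, we may assume that $\lambda\le1/2$, and hence $\lambda|p_t-q_t|\le1$.

Write $\Exp_t$ for expectation given the first $t-1$ rounds. Given these rounds, $q_t$ is fixed, and $p_t$ has mean $q_t$ and variance at most $1/m$. Thus $\Exp_t|p_t-q_t|\le1/\sqrt m$. Average first over $z_t$, with $p_t$ and $g_t$ held fixed, using~\eqref{eq:sign} with $s=\lambda(f_t-q_t)\in[-2\lambda,2\lambda]$. Then use $e^x\le1+2x$ on $[0,1]$. This gives
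\begin{equation}\label{eq:step}
\Exp_t\,e^{\lambda X_t}\;\le\;e^{2\lambda^2}\,\Exp_t\,e^{\lambda|p_t-q_t|}\;\le\;e^{2\lambda^2}\Bigl(1+\frac{2\lambda}{\sqrt m}\Bigr)\;\le\;e^{2\lambda^2+2\lambda/\sqrt m}.
\end{equation}
Applying~\eqref{eq:step} for $t=T,\dots,1$ yields $\Exp\,e^{\lambda\sum_tX_t}\le e^{2\lambda^2T+2\lambda T/\sqrt m}$. By Markov's inequality,
\[
\Prob\left(\sum_{t=1}^TX_t>\frac{2T}{\sqrt m}+4\lambda T\right)\le e^{-2\lambda^2T}=\delta,
\]
which proves~\eqref{eq:new}.

For $T\ge4$, \eqref{eq:new} implies~\eqref{eq:old} because $2\le\sqrt{2\ln(2T)}$. For $T\le3$, \eqref{eq:old} always holds, because $\Reg_T\le2T\le2\sqrt{2T\ln(2T)}$.
\end{proof}

The dependence of $z_t$ on the playouts, which forces the union bound in~\cite{CS}, is handled in~\eqref{eq:step} simply by the order of averaging. Since only the range, mean and variance of $p_t$ are used, it would be enough for the playouts within a round to be pairwise independent.

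We next consider games that stop before round $T$. In~\cite[Lemma~1]{CS} this case is treated under an additional hypothesis on the loss. Here no such hypothesis is needed.

\begin{corollary}\label{cor:prefix}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-\delta$,
\[
\max_{1\le\tau\le T}\Reg_\tau\le\rho\,\Rcal_T(\Fcal)+2\rho b\left(\sqrt{\frac T\eta}+\sqrt{2T\ln\frac T\delta}\right).
\]
\end{corollary}

\begin{proof}
Fix $\tau$. The signs $Y_t$ have mean zero, so $V_\tau\ge\sum_{t\le\tau}z_tf_t$ for every $\boldf\in\Fcal$. Thus Lemma~\ref{lem:telescope} holds with the sum stopped at $\tau$. Repeat the proof of Theorem~\ref{thm:main} with all sums stopped at $\tau$, with a best expert for those rounds, and with the same $\lambda$ and threshold. This gives~\eqref{eq:new} for $\Reg_\tau$. Now replace $\delta$ by $\delta/T$ and add the failure probabilities over $\tau$.
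\end{proof}

We finish the section with an observation from~\cite{CS} that both applications use.

\begin{remark}\label{rem:order}
A playout puts independent uniform signs on all coordinates not yet visited, so it can be drawn without knowing their order. The results above therefore hold when the coordinates arrive in any fixed order, which is revealed to the forecaster one coordinate at a time.
\end{remark}

\section{Application 1: Transductive Online Learning}

Here the learner is given the instances $x_1,\dots,x_T$, but not their order or their labels, and competes with a class $\Fcal$ of functions. The labeled sequence is arbitrary and fixed in advance. For convex Lipschitz losses, the high-probability bound in~\cite{CS} has an additive term of order $\sqrt{T\ln(T/\delta)}$. We can remove $T$ from the logarithm.

\begin{theorem}
Let $\Fcal$ be a class of $[-b,b]$-valued functions, with Rademacher complexity $\Rcal_T(\Fcal)$ on the given instances, and let $\ell$ be convex and $\rho$-Lipschitz in the prediction. With $\eta=1$, the regret of the $R^2$ Forecaster is at most $\rho\,\Rcal_T(\Fcal)+\Ocal\bigl(\rho b\sqrt{T\ln(e/\delta)}\bigr)$ with probability at least $1-\delta$.
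\end{theorem}

\begin{proof}
Identify each function with its vector of values on the instances, and apply Theorem~\ref{thm:main} and Remark~\ref{rem:order}.
\end{proof}

\section{Application 2: Online Collaborative Filtering}

Here the learner predicts distinct entries of an $n\times n$ matrix. The sequence of entries and values is fixed in advance, but neither the sequence nor its length is known to the learner. The comparison class $\Wcal$ consists of the matrices with entries in $[-b,b]$ and trace norm at most $r$.

\begin{theorem}
Let $\ell$ be convex and $\rho$-Lipschitz in the prediction, and run the $R^2$ Forecaster for $\Wcal$ with $T=n^2$ and $\eta=1$. With probability at least $1-\delta$, its regret after every round is at most $\Ocal\bigl(\rho r\sqrt n+\rho bn\sqrt{\ln(en/\delta)}\bigr)$.
\end{theorem}

\begin{proof}
An $n\times n$ matrix of independent uniform signs has expected spectral norm at most $C\sqrt n$, for an absolute constant $C$~\cite[Section~4.4]{Vershynin}. The trace and spectral norms are dual, so $\Rcal_{n^2}(\Wcal)\le Cr\sqrt n$. Extend the sequence arbitrarily to all $n^2$ entries, and apply Corollary~\ref{cor:prefix} and Remark~\ref{rem:order}.
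\end{proof}

For $r=\Ocal(n)$ and $b,\rho=\Ocal(1)$, this is the rate obtained in~\cite{CS}, without the additional hypothesis on the loss.

\section{Appendix: The Two Conventions}\label{sec:appendix}

This appendix shows that the conventions stated in the introduction are necessary. It is not used in the proofs above. In both examples $b=\rho=\eta=1$, the value of $\delta$ is fixed, and $T$ is large, so that the right side of~\eqref{eq:old} is $\Rcal_T(\Fcal)+o(T)$.

First, consider the factor $1/2$ in~\eqref{eq:playout}. Let $\Fcal$ contain only the expert $(\frac12,\dots,\frac12)$, let $\ell(p,y)=|p-y|$, and let every $y_t$ equal $\frac12$. Without the factor, every prediction equals $1$. The regret is then $T/2$, whereas $\Rcal_T(\Fcal)=0$.

Second, consider the order of the quantifiers. The regret in~\cite{CS} is written with a supremum over $\by$, and the martingale argument there is applied to a fixed expert, as ours is. The supremum cannot be moved inside the probability. In fact, \eqref{eq:old} can fail as soon as the outcomes depend on past predictions.

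To see this, take $\ell(p,y)=1-py$ on $[-1,1]^2$, let $T$ be a multiple of $3$, and split the rounds into blocks of three. Let $\Fcal$ consist of all sequences that equal $\pm(1,\frac14,\frac34)$ on each block, with the signs chosen freely. Number the rounds of a block $1,2,3$. The block contributes
\[
\bigl|z_1+\tfrac14z_2+\tfrac34z_3\bigr|=1+\tfrac14z_1z_2+\tfrac34z_1z_3
\]
to $\Phi(\bz)$. Hence $\Rcal_T(\Fcal)=T/3$, and the forecaster always predicts $p_2=z_1/4$ and $p_3=3z_1/4$. Let the adversary play $y_1=y_2=0$ and $y_3=-4p_2=-z_1$. On this block the forecaster pays $3+\frac34$ and the best expert pays $3-\frac34$. The regret is therefore $T/2$ for every realization of the random bits.

This failure is caused by the rounding. Suppose that we instead set $z_t:=g_t$, using the subgradients directly in the manner of~\cite{RSS}. Since $V_t$ is convex in $z_t$, we have $V_t\le V_{t-1}+z_tq_t$ for $z_t\in[-1,1]$, so Lemma~\ref{lem:telescope} remains true. Now $X_t=|p_t-q_t|$ does not involve $\boldf$, and the same proof gives~\eqref{eq:new} for this variant even against an adaptive adversary.

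\begin{thebibliography}{99}

\bibitem{Azuma}
K.~Azuma.
Weighted sums of certain dependent random variables.
\emph{T\^ohoku Mathematical Journal}, 19:357--367, 1967.

\bibitem{BDGR}
A.~Block, Y.~Dagan, N.~Golowich, and A.~Rakhlin.
Smoothed online learning is as easy as statistical learning.
arXiv:2202.04690, 2022.

\bibitem{CFHHSW}
N.~Cesa-Bianchi, Y.~Freund, D.~Haussler, D.~Helmbold, R.~Schapire, and M.~Warmuth.
How to use expert advice.
\emph{Journal of the ACM}, 44(3):427--485, 1997.

\bibitem{CL}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}.
Cambridge University Press, 2006.

\bibitem{CS}
N.~Cesa-Bianchi and O.~Shamir.
Efficient transductive online learning via randomized rounding.
arXiv:1106.2429. Conference version: Efficient online learning via randomized rounding, \emph{NIPS}, pages 343--351, 2011.

\bibitem{Chung}
T.~H. Chung.
Approximate methods for sequential decision making using expert advice.
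In \emph{COLT}, 1994.

\bibitem{Cover}
T.~M. Cover.
Behavior of sequential predictors of binary sequences.
In \emph{Transactions of the Fourth Prague Conference on Information Theory, Statistical Decision Functions, Random Processes}, 1965.

\bibitem{HHSY}
N.~Haghtalab, Y.~Han, A.~Shetty, and K.~Yang.
Oracle-efficient online learning for beyond worst-case adversaries.
arXiv:2202.08549, 2022.

\bibitem{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{LS}
H.~Luo and R.~Schapire.
A drifting-games analysis for online learning and applications to boosting.
arXiv:1406.1856, 2014.

\bibitem{RSS}
A.~Rakhlin, O.~Shamir, and K.~Sridharan.
Relax and localize: From value to algorithms.
arXiv:1204.0870. Conference version: Relax and randomize: From value to algorithms, \emph{NIPS}, pages 2141--2149, 2012.

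\bibitem{RS}
A.~Rakhlin and K.~Sridharan.
A tutorial on online supervised learning with applications to node classification in social networks.
arXiv:1608.09014, 2016.

\bibitem{RXZ}
V.~Raman, S.~Xie, and S.~Zhou.
Transductive and learning-augmented online regression.
arXiv:2510.03917, 2025.

\bibitem{Vershynin}
R.~Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
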